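\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,enumerate}

\newtheorem{assumption}{Assumption}
\newcommand{\p}[1]{\smallskip\noindent\textbf{#1.}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\filt}{\mathcal{F}}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{One Norm for Three Players: A Short Proof of Local Convergence for MAGICS}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Short Proof of Local Convergence for MAGICS}
\institute{}
\maketitle

\begin{abstract}
The adversarial reinforcement learning algorithm MAGICS trains a critic, a controller, and a disturbance at three different rates. Its convergence analysis combines a spectral stability theorem for gradient descent-ascent with the ODE method for two-timescale stochastic approximation. We give a short proof that needs neither. After one linear change of variables, the joint update contracts toward the equilibrium in a fixed weighted maximum norm, and a single scalar inequality handles all three players. The original statement, almost sure convergence from every nearby initial point, is false as printed, and we give counterexamples. Under the usual variance bound on the noise, we prove that the iterates converge almost surely on the event that they visit a fixed neighborhood infinitely often, a condition that is also necessary. From nearby initial points, this event has high probability when the learning rates are small and well separated, and probability one when the noise is also small.
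\end{abstract}

\section{Introduction}

Neural safety filters for robots are often trained against a learned adversary, and such training may oscillate instead of settling. To address this, Wang, Hu, Nguyen, and Fisac~\cite{magics} proposed Minimax Actors Guided by Implicit Critic Stackelberg (MAGICS). In it, a slow critic follows its total derivative, while a controller and a disturbance run gradient descent-ascent with a finite learning rate ratio $\tau$ ($\tau$-GDA). Their main result~\cite[Theorem~2]{magics} is local convergence to a differential Stackelberg equilibrium (DSE).

Most of the work in that proof is done by imported results. The actors' stability comes from a theorem of Fiez and Ratliff~\cite{fiez2021}, itself proved with guard maps, and is then made uniform in the critic's parameter. The passage to the stochastic iterates uses limiting differential equations, chain transitive sets, a converse Lyapunov argument, and a two-timescale lemma from~\cite{fiez2020}. The proof also applies local estimates along the whole trajectory, so it tacitly assumes that the iterates stay near the equilibrium.

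\p{Statement of Contributions}
We prove convergence from two elementary lemmas. The first constructs a norm, and the second runs an induction in that norm. Beyond calculus, the only outside facts are the convergence theorem and the maximal inequality for square-integrable martingales. We keep the games, update order, and learning rate schedules of~\cite{magics}, and a single neighborhood serves for all large $\tau$.

The statement needs two corrections: the noise must satisfy a variance bound, and escape from the neighborhood must be accounted for. Section~\ref{sec:examples} shows that neither can be omitted. In place of the tacit confinement assumption, Theorem~\ref{thm:main} gives a necessary and sufficient condition and bounds its probability.

\section{Related Work}

\p{Game-Theoretic Learning Algorithms}
Fiez et al.~\cite{fiez2020} introduce the DSE and the implicit-gradient dynamics, which Zheng et al.~\cite{zheng} bring to actor--critic methods. Strict local minimax points are stable under $\tau$-GDA as $\tau\to\infty$ by Jin et al.~\cite{jin}, and beyond an explicit finite threshold by Fiez and Ratliff~\cite{fiez2021}. Li et al.~\cite{li} determine the order of the required ratio.

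Our proof has no separate stability step for the actors. One estimate covers both their finite ratio and the critic's vanishing ratio.

\p{Stochastic Approximation on Several Timescales}
The ODE method for two timescales is due to Borkar~\cite{borkar1997,borkar2008} and is extended to any number by Deb and Bhatnagar~\cite{deb}. Conditioning on infinitely many visits goes back to Kushner and Clark~\cite{kc}. Lock-in bounds of the form in Theorem~\ref{thm:main}(b) are due to Borkar~\cite{borkar2002}, and two-timescale estimates appear in~\cite{bp,kb}. The most direct alternative we know is the supermartingale approach of Doan~\cite{doan} and Vidyasagar~\cite{vidyasagar}. The latter assumes global Lyapunov functions with Lipschitz gradients for the fast and slow subsystems. To use it here, one would still have to prove stability of $\tau$-GDA, construct those functions, and localize the argument uniformly in $\tau$.

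We work directly from the three positive definite matrices that define the equilibrium.

\p{Triangular Coordinates and Maximum Norms}
Our ingredients are classical. Triangular changes of variables are standard in singular perturbation theory~\cite{kko} and in two-timescale rate analysis~\cite{kt,mp}. Stabilizing a matrix by widely separated row scalings goes back to Fisher and Fuller~\cite{ff}, and shrinking a triangular part by geometric weights is a textbook device. Lemma~\ref{lem:path} adapts the maximum-norm argument for asynchronous Q-learning of Tsitsiklis~\cite{tsitsiklis} and Jaakkola et al.~\cite{jjs}. Absorbing accumulated noise into auxiliary iterates is also standard; see~\cite{chandak} for a two-timescale use.

What we add is the reduction of MAGICS to the maximum-norm setting, where unequal learning rates cause no difficulty.

\section{Preliminaries and Problem Formulation}

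\p{Notation}
We write $|\cdot|$ for the Euclidean norm. The critic, controller, and disturbance have parameters $\omega$, $\theta$, and $\psi$, and we set $y=(\theta,\psi)$ and $z=(\omega,y)$. The critic minimizes $L(z)$, the controller maximizes $J(z)$, and the disturbance minimizes $J(z)$. Both objectives are $C^2$.

\p{The MAGICS Dynamics}
With $H=\nabla_y^2J$, the critic's total derivative is
\[
 D_\omega L=\nabla_\omega L-(\nabla_{y\omega}J)^\top H^{-1}\nabla_yL .
\]
The iteration analyzed in~\cite{magics} is
\begin{equation}\label{eq:magics}
\begin{aligned}
 \omega_{t+1}&=\omega_t-\alpha^c_t\bigl(D_\omega L(\omega_t,y_t)+v_{\omega,t}\bigr),\\
 \theta_{t+1}&=\theta_t+\alpha^u_t\bigl(\nabla_\theta J(\omega_{t+1},y_t)+v_{\theta,t}\bigr),\\
 \psi_{t+1}&=\psi_t-\tau\alpha^u_t\bigl(\nabla_\psi J(\omega_{t+1},y_t)+v_{\psi,t}\bigr).
\end{aligned}
\end{equation}
We abbreviate
\[
 F=(F_1,F_2,F_3)=(D_\omega L,\,-\nabla_\theta J,\,\nabla_\psi J),\qquad
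 v_t=(v_{\omega,t},\,-v_{\theta,t},\,v_{\psi,t}).
\]

\begin{definition}[Differential Stackelberg Equilibrium]\label{def:dse}
A point $z^*=(\omega^*,y^*)$ is a DSE if $F(z^*)=0$ and the following symmetric matrices exist and are positive definite at that point:
\[
 S_3=\nabla^2_\psi J,\qquad
 S_2=-\nabla^2_\theta J+\nabla_{\theta\psi}J\,S_3^{-1}\,\nabla_{\psi\theta}J,\qquad
 S_1=\frac{d^2}{d\omega^2}L(\omega,r(\omega)).
\]
Here $r$ is the actors' local response, defined by $\nabla_yJ(\omega,r(\omega))=0$ and $r(\omega^*)=y^*$.
\end{definition}

The conditions on $S_3$ and $S_2$ make $H(z^*)$ invertible. By the implicit function theorem, $r$ exists and is $C^1$, with $r'=-H^{-1}\nabla_{y\omega}J$. By the chain rule, $F_1(\omega,r(\omega))$ is the gradient of $\omega\mapsto L(\omega,r(\omega))$, so its derivative at $\omega^*$ is $S_1$.

The proof in~\cite{magics} uses $S_1\succ0$, $\nabla_\theta^2J\prec0$, and $S_3\succ0$. These imply $S_2\succ0$, so Definition~\ref{def:dse} covers that case as well as strict minimax points that are not Nash equilibria.\footnote{The Schur complement inequality in~\cite[Definition~2]{magics} is printed with the opposite sign. We use the sign for a maximizing controller, which agrees with the proof there.}

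\begin{assumption}\label{as:main}
The gradients, learning rates, and noise satisfy the following.
\begin{enumerate}[(a)]
\item $F$ is Lipschitz.
\item The schedules $(\alpha^c_t)$ and $(\alpha^u_t)$ are deterministic and positive. Each has an infinite sum and a finite sum of squares, and $\alpha^c_t/\alpha^u_t\to0$.
\item For some filtration $(\filt_t)$ and constant $\sigma$, the point $z_0$ is $\filt_0$-measurable, $v_t$ is $\filt_{t+1}$-measurable, and
\[
 \E[v_t\mid\filt_t]=0,\qquad \E[\,|v_t|^2\mid\filt_t]\le\sigma^2(1+|z_t|^2).
\]
\end{enumerate}
\end{assumption}

Parts (a) and (b) are hypotheses of~\cite[Theorem~2]{magics}. Part (c) is the standard martingale noise condition~\cite[Chapter~2]{borkar2008}. For the noise, Wang et al.\ refer to~\cite[Assumption~1]{zheng}, whose arXiv version prints this bound without the squares.

\p{The Convergence Claim}
Theorem~2 of~\cite{magics} asserts that each DSE $z^*$ has a neighborhood $U$ and a threshold $\tau^*$ such that
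\begin{equation}\label{eq:claim}
 \Prob(z_t\to z^*)=1\qquad\text{for all } z_0\in U\text{ and all }\tau>\tau^*.
\end{equation}
We will construct $U$ and $\tau^*$ and determine exactly when this probability is one.

\section{Approach: Contraction in a Weighted Maximum Norm}\label{sec:approach}

Fix a DSE, let Assumption~\ref{as:main} hold, and translate so that $z^*=0$. Let $S=\diag(S_1,S_2,S_3)$, and let $\mu>0$ and $M$ be its smallest and largest eigenvalues.

\p{Decoupling the Players}
For a vector $w=(\omega,p,q)$ with the same block sizes as $z$ and a weight $\eta\in(0,1]$, put
\[
 [w]_1=\eta^2|\omega|,\qquad [w]_2=\eta|p|,\qquad [w]_3=|q|,\qquad \|w\|=\max_i\,[w]_i .
\]
Call a matrix of positive learning rates $\Gamma=\diag(a_1I,a_2I,a_3I)$ \emph{$\kappa$-separated} if $a_1/a_2$, $a_2/a_3$, and $a_3$ are all at most $\kappa$.

In linear coordinates $w=Tz$, the step $z\mapsto z-\Gamma F(z)$ becomes $w\mapsto w-\Gamma\,T_\Gamma F(z)$, where $T_\Gamma=\Gamma^{-1}T\Gamma$. The first lemma makes this close to the decoupled step $w\mapsto w-\Gamma Sw$.

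\begin{lemma}[Approximate Decoupling]\label{lem:norm}
There are an invertible matrix $T$ and constants $\eta,\rho,\kappa\in(0,1]$ such that every $\kappa$-separated $\Gamma$ satisfies $\|T_\Gamma\|\le2$ in the induced norm, and
\[
 \|T_\Gamma F(z)-Sw\|\le\tfrac{\mu}{2}\|w\|\qquad\text{whenever } w=Tz \text{ and } \|w\|\le\rho .
\]
\end{lemma}

\begin{proof}
All second derivatives below are evaluated at $0$. Let $e=(e_\theta,e_\psi)=y-r'(0)\omega$, and define
\[
 w=Tz=(\omega,p,q),\qquad p=e_\theta,\qquad q=e_\psi+S_3^{-1}\nabla_{\psi\theta}J\,e_\theta .
\]
The matrix $T$ is block lower triangular, with identity blocks on the diagonal.

The formula for $r'$ gives $\nabla_yJ(z)=He+o(|z|)$. Since $F_1$ is Lipschitz and $y-r(\omega)=e+o(|z|)$, we also have $F_1(z)=F_1(\omega,r(\omega))+O(|e|)+o(|z|)$. Substituting $e=(p,\;q-S_3^{-1}\nabla_{\psi\theta}J\,p)$ yields
\begin{align*}
 F_1(z)&=S_1\omega+O(|p|+|q|)+o(|w|),\\
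 F_2(z)&=S_2\,p-\nabla_{\theta\psi}J\,q+o(|w|),\\
 F_3(z)&=S_3\,q+o(|w|).
\end{align*}
After weighting, the cross terms are bounded by multiples of $\eta^2|p|$, $\eta^2|q|$, and $\eta|q|$, each of which is at most $\eta\|w\|$. Hence $\|F(z)-Sw\|\le c\eta\|w\|+o(\|w\|)$, with $c$ independent of $\eta$. Choose $\eta$, and then $\rho$, so that this is at most $\frac\mu4\|w\|$ for $\|w\|\le\rho$.

The only nonzero blocks of $T_\Gamma-I$ are $(a_j/a_i)T_{ij}$ with $j<i$, so $\|T_\Gamma-I\|=O(\kappa)$. For $\|w\|\le\rho$ we have $\|F(z)\|\le(M+\frac\mu4)\|w\|$. A small enough $\kappa$ therefore gives both $\|T_\Gamma\|\le2$ and $\|(T_\Gamma-I)F(z)\|\le\frac\mu4\|w\|$. Adding the two errors proves the lemma.
\qed
\end{proof}

The lemma remains true when $\kappa$ is decreased, so we take $\kappa\le1/M$. Each $S_i$ is symmetric with spectrum in $[\mu,M]$, and thus every $\kappa$-separated $\Gamma$ satisfies
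\begin{equation}\label{eq:diag}
 [(I-\Gamma S)w]_i\le(1-\mu a_i)[w]_i,\qquad 0<\mu a_i\le1 .
\end{equation}

\p{Convergence Analysis of MAGICS}
Set
\[
 \tau^*=1/\kappa,\qquad U=\{z:\|Tz\|\le\rho/4\},\qquad \varepsilon=\mu\rho/(8M).
\]
Fix $\tau>\tau^*$, and let $\Gamma_t$ have rates $(a_{1,t},a_{2,t},a_{3,t})=(\alpha^c_t,\alpha^u_t,\tau\alpha^u_t)$. By Assumption~\ref{as:main}(b), there is a first time $t_0$ from which every $\Gamma_t$ is $\kappa$-separated. System~\eqref{eq:magics} reads
\[
 z_{t+1}=z_t-\Gamma_t\bigl(F(z_t)+v_t+\delta_t\bigr),
\]
where $\delta_t$ records that the actors see the updated critic. Its first block is zero, and its other blocks are $F_i(\omega_{t+1},y_t)-F_i(\omega_t,y_t)$ for $i=2,3$.

Let $w_t=Tz_t$, let $\chi_t$ be the indicator of $\{\|w_t\|\le\rho\}$, and let $\xi_t=-\chi_tT\Gamma_t(v_t+\delta_t)$. By Lemma~\ref{lem:norm}, whenever $t\ge t_0$ and $\|w_t\|\le\rho$,
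\begin{equation}\label{eq:rec}
 w_{t+1}=(I-\Gamma_tS)w_t-\Gamma_tb_t+\xi_t\qquad\text{with}\quad\|b_t\|\le\tfrac\mu2\|w_t\| .
\end{equation}
The second lemma concerns a single sample path and involves no probability.

\begin{lemma}[Pathwise Convergence]\label{lem:path}
Suppose that $\sum_t\xi_t$ converges, and let $N_t=\sum_{k\ge t}\xi_k$. If some $n\ge t_0$ satisfies $z_n\in U$ and $\sup_{t\ge n}\|N_t\|\le\varepsilon$, then $z_t\to0$.
\end{lemma}

\begin{proof}
Let $x_t=w_t+N_t$. Since $\varepsilon\le\rho/8$, we have $\|x_n\|\le\rho/2$. Suppose that $t\ge n$ and $\|x_t\|\le\rho/2$. Then $\|w_t\|\le\rho$, and~\eqref{eq:rec} becomes
\[
 x_{t+1}=(I-\Gamma_tS)x_t+\Gamma_t(SN_t-b_t).
\]
Here $\|SN_t-b_t\|\le M\|N_t\|+\frac\mu2(\|x_t\|+\|N_t\|)$. By~\eqref{eq:diag}, for $i=1,2,3$,
\begin{equation}\label{eq:key}
 [x_{t+1}]_i\le(1-\mu a_{i,t})[x_t]_i+\mu a_{i,t}\,\beta_t,
 \qquad \beta_t:=\tfrac12\|x_t\|+\tfrac{2M}{\mu}\|N_t\| .
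\end{equation}
The right side is a convex combination of $[x_t]_i\le\rho/2$ and $\beta_t\le\rho/4+\rho/4$. By induction, $\|x_t\|\le\rho/2$ and~\eqref{eq:key} hold for all $t\ge n$.

Let $\ell=\limsup_t\|x_t\|$, which is finite, and take any $\beta>\ell/2$. Since $N_t\to0$, eventually $\beta_t\le\beta$, and then
\[
 [x_{t+1}]_i-\beta\le(1-\mu a_{i,t})\bigl([x_t]_i-\beta\bigr).
\]
Because $\sum_ta_{i,t}=\infty$, iterating gives $\limsup_t[x_t]_i\le\beta$ for each $i$. Hence $\ell\le\ell/2$, so $x_t\to0$ and $z_t=T^{-1}(x_t-N_t)\to0$.
\qed
\end{proof}

For the main result, it remains only to sum the noise.

\begin{theorem}[Convergence of MAGICS]\label{thm:main}
Let $z^*$ be a DSE and let Assumption~\ref{as:main} hold. There are a neighborhood $U$ of $z^*$ and a constant $\kappa>0$, depending only on $(L,J,z^*)$, and a constant $C$, depending also on $\sigma$, such that the following hold for every $\tau>\tau^*:=1/\kappa$. Let $t_0$ be the first time such that $\alpha^c_t\le\kappa\alpha^u_t$ and $\tau\alpha^u_t\le\kappa$ for all $t\ge t_0$.
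\begin{enumerate}[(a)]
\item Almost surely, $z_t\to z^*$ if and only if $z_t\in U$ for infinitely many $t$. In particular, $z_t\to z^*$ almost surely on the event that the iterates stay in $U$.
\item For every $n\ge t_0$, on the event $\{z_n\in U\}$,
\[
 \Prob(z_t\to z^*\mid\filt_n)\ge1-C\tau^2\sum_{t\ge n}(\alpha^u_t)^2 .
\]
\item If $t_0=0$, and $|v_t|\le\kappa$ whenever $z_t\in U$, then $z_t\to z^*$ almost surely for every $z_0\in U$.
\end{enumerate}
\end{theorem}

\begin{proof}
We use the following standard fact~\cite{williams}. A martingale $(m_k)$ with $\sup_k\E|m_k|^2\le B<\infty$ converges almost surely, and $\Prob(\sup_k|m_k|>\lambda)\le B/\lambda^2$ for every $\lambda>0$.

Let $c$ denote constants independent of the learning rates and of $\kappa$. The point $z_t$ lies in a fixed bounded set when $\chi_t=1$, so Assumption~\ref{as:main} and the critic's update give
\begin{equation}\label{eq:noise}
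 \E[\chi_t|v_t|^2\mid\filt_t]\le c,\qquad
 \chi_t|\delta_t|\le c\,a_{1,t}(1+\chi_t|v_t|).
\end{equation}
The second constant does not involve $\sigma$. Fix $n\ge t_0$ and put $s_n=\sum_{t\ge n}a_{3,t}^2=\tau^2\sum_{t\ge n}(\alpha^u_t)^2$. For $t\ge n$, the largest rate is $a_{3,t}$. Thus, conditionally on $\filt_n$:
\begin{itemize}
\item the partial sums of $\sum_{t\ge n}\chi_t\Gamma_tv_t$ form a martingale with second moments at most $cs_n$;
\item the series $\sum_{t\ge n}\chi_t|\Gamma_t\delta_t|$ has expectation at most $cs_n$.
\end{itemize}

(a) Both series converge almost surely. Hence so does $\sum_t\xi_t$, and $N_t\to0$. If the iterates visit $U$ infinitely often, Lemma~\ref{lem:path} applies at any late enough visit. The converse holds because $U$ is a neighborhood of $z^*$.

(b) Apply the maximal inequality to the first series and Markov's inequality to the second. With conditional probability at least $1-Cs_n$, every partial sum of $\sum_{t\ge n}\xi_t$ has norm at most $\varepsilon/2$. Then $\sup_{t\ge n}\|N_t\|\le\varepsilon$, and Lemma~\ref{lem:path} applies.

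(c) If $z_t\in U$, then $|v_t+\delta_t|\le c\kappa$ by~\eqref{eq:noise}. Since $\|T_{\Gamma_t}\|\le2$, choosing $\kappa$ small enough at the outset ensures $\|T_{\Gamma_t}(v_t+\delta_t)\|\le\mu\rho/8$. Now $\xi_t=-\Gamma_tT_{\Gamma_t}(v_t+\delta_t)$, so~\eqref{eq:diag} and~\eqref{eq:rec} give
\[
 [w_{t+1}]_i\le(1-\mu a_{i,t})\frac\rho4+a_{i,t}\Bigl(\frac{\mu\rho}{8}+\frac{\mu\rho}{8}\Bigr)=\frac\rho4 .
\]
The iterates therefore stay in $U$, and (a) applies.
\qed
\end{proof}

\begin{remark}
The maximum norm is what makes a linear change of variables sufficient. In a sum of squares, an actor's linearization error enters at the fast rate and can outweigh the critic's slow progress. In~\eqref{eq:key}, each player's error and contraction carry the same factor $a_{i,t}$. We never need to show that the actors track the response $r(\omega_t)$.
\end{remark}

\section{Application to Neural Synthesis of Robot Safety}

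MAGICS-Safety~\cite[Section~5]{magics} is system~\eqref{eq:magics} with $L$ a discounted safety Bellman error and $J$ an entropy-regularized safety value. Our proof does not use the form of either objective, so it also gives the corrected version of~\cite[Theorem~3]{magics}.

\begin{corollary}[Convergence of MAGICS-Safety]
If the MAGICS-Safety objectives are $C^2$ and Assumption~\ref{as:main} holds, then the conclusions of Theorem~\ref{thm:main} hold at each DSE of the safety game.
\end{corollary}

\section{Counterexamples}\label{sec:examples}

This section plays no part in the convergence proof. It shows that~\eqref{eq:claim} can fail through a large early step, through bounded noise, or through noise with only a first-moment bound.

Take scalar parameters and
\[
 L=-\cos\omega,\qquad J=\cos\theta-\cos\psi .
\]
Since $L$ does not depend on the actors, $D_\omega L$ has no implicit term, and $F=(\sin\omega,\sin\theta,\sin\psi)$ is smooth, bounded, and Lipschitz. The matrix $H$ is invertible at every point visited below. Each point of $(2\pi\mathbb Z)^3$ is a DSE, with $S=I$ and $\nabla_\theta^2J<0$.

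\begin{proposition}
In this game, take any schedules satisfying Assumption~\ref{as:main}(b) with $\alpha^c_t\le1$, and any neighborhood $V$ of $0$.
\begin{enumerate}[(a)]
\item Without noise, there are a point $z_0\in V$ and arbitrarily large $\tau$ for which $z_t\not\to0$.
\item There is bounded, zero-mean, i.i.d.\ noise for which $\Prob(z_t\to0)<1$ from $z_0=0$, for every $\tau$.
\item There is martingale difference noise with $\E[\,|v_t|\mid\filt_t]\le1$ for which the iterates from $z_0=0$ never leave $V$, yet $\Prob(z_t\to0)=0$, for every $\tau$.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) Take $z_0=(0,0,\psi_0)\in V$ with $0<\psi_0<\pi/2$. For an integer $k\ge1$, let $\tau=(\psi_0+2\pi k)/(\alpha^u_0\sin\psi_0)$. Then $z_t=(0,0,-2\pi k)$ for all $t\ge1$.

In the other two parts, only the critic has noise. The actors stay at zero, so the iterates do not depend on $\tau$ and we may assume $\tau>\tau^*$.

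(b) Let $v_{\omega,t}=\pm2$ with equal probabilities. Along the path on which every value is $-2$, the increments of $\omega_t$ lie in $[\alpha^c_t,3\alpha^c_t]$. They tend to zero and have an infinite sum. Hence, with $U$ from Theorem~\ref{thm:main}, there are arbitrarily large $n$ at which this path lies in $U+(2\pi k,0,0)$ for some $k\ge1$. By periodicity, Theorem~\ref{thm:main}(b) holds at all these equilibria with the same constants. Fix such an $n\ge t_0$ for which its bound is at least $1/2$. The iterates follow this path until time $n$ with probability $2^{-n}$, so they converge to $(2\pi k,0,0)$ with probability at least $2^{-n-1}$.

(c) Choose $d\in(0,1]$ with $[-2d,2d]\times\{(0,0)\}\subset V$. Let $\zeta_t$ be independent, equal to $\pm1$ with probability $\alpha^c_t/2$ each and to $0$ otherwise. Set $v_{\omega,t}=d\,\zeta_t/\alpha^c_t$ if $|\omega_t|\le d$, and $v_{\omega,t}=0$ otherwise. This noise has conditional mean zero and conditional absolute mean at most $d$. Since $|\omega-\alpha^c_t\sin\omega|\le|\omega|$ for $|\omega|\le2$, induction gives $|\omega_t|\le2d$. By the second Borel--Cantelli lemma, almost surely $\zeta_t\ne0$ infinitely often. If $\omega_t\to0$, every late enough such time has $|\omega_{t+1}-\omega_t|\ge d-\alpha^c_t$, a contradiction.
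\qed
\end{proof}

\section{Limitations and Future Work}

Like the original analysis, ours is local and requires a nondegenerate equilibrium and unbiased gradient estimates. It does not cover the bias that comes from inverting a sampled Hessian or replacing it by an empirical Fisher matrix. We have not optimized $\tau^*$; spectral methods~\cite{fiez2021,li} give sharp thresholds for the two-player game. Extending the argument to non-isolated equilibria, which are common in overparameterized networks, is a natural next step.

\section{Conclusions}

Near a DSE, one linear change of variables turns MAGICS into three gradient descents on strongly convex quadratics, coupled by an error that is small in a weighted maximum norm. A single inequality then gives both confinement and convergence. This proves the MAGICS convergence theorem, with the corrections its statement requires, without limiting differential equations or a separate stability theorem for $\tau$-GDA.

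\begin{thebibliography}{99}

\bibitem{borkar1997} Borkar, V.S.: Stochastic approximation with two time scales. Systems \& Control Letters \textbf{29}(5), 291--294 (1997)

\bibitem{borkar2002} Borkar, V.S.: On the lock-in probability of stochastic approximation. Combinatorics, Probability and Computing \textbf{11}(1), 11--20 (2002)

\bibitem{borkar2008} Borkar, V.S.: Stochastic Approximation: A Dynamical Systems Viewpoint. Cambridge University Press (2008)

\bibitem{bp} Borkar, V.S., Pattathil, S.: Concentration bounds for two time scale stochastic approximation. arXiv:1806.10798 (2018)

\bibitem{chandak} Chandak, S.: $O(1/k)$ finite-time bound for non-linear two-time-scale stochastic approximation. arXiv:2504.19375 (2025)

\bibitem{deb} Deb, R., Bhatnagar, S.: $N$-timescale stochastic approximation: Stability and convergence. arXiv:2112.03515 (2021)

\bibitem{doan} Doan, T.T.: Nonlinear two-time-scale stochastic approximation: Convergence and finite-time performance. arXiv:2011.01868 (2020)

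\bibitem{fiez2020} Fiez, T., Chasnov, B., Ratliff, L.J.: Implicit learning dynamics in Stackelberg games: Equilibria characterization, convergence analysis, and empirical study. In: ICML (2020)

\bibitem{fiez2021} Fiez, T., Ratliff, L.J.: Local convergence analysis of gradient descent ascent with finite timescale separation. In: ICLR (2021). See also arXiv:2009.14820

\bibitem{ff} Fisher, M.E., Fuller, A.T.: On the stabilization of matrices and the convergence of linear iterative processes. Proc. Cambridge Philos. Soc. \textbf{54}, 417--425 (1958)

\bibitem{jjs} Jaakkola, T., Jordan, M.I., Singh, S.P.: On the convergence of stochastic iterative dynamic programming algorithms. Neural Computation \textbf{6}(6), 1185--1201 (1994)

\bibitem{jin} Jin, C., Netrapalli, P., Jordan, M.I.: What is local optimality in nonconvex-nonconcave minimax optimization? In: ICML (2020)

\bibitem{kb} Karmakar, P., Bhatnagar, S.: Dynamics of stochastic approximation with iterate-dependent Markov noise under verifiable conditions in compact state space with the stability of iterates not ensured. arXiv:1601.02217 (2016)

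\bibitem{kko} Kokotovi\'c, P., Khalil, H.K., O'Reilly, J.: Singular Perturbation Methods in Control: Analysis and Design. Academic Press (1986)

\bibitem{kt} Konda, V.R., Tsitsiklis, J.N.: Convergence rate of linear two-time-scale stochastic approximation. Annals of Applied Probability \textbf{14}(2), 796--819 (2004)

\bibitem{kc} Kushner, H.J., Clark, D.S.: Stochastic Approximation Methods for Constrained and Unconstrained Systems. Springer (1978)

\bibitem{li} Li, H., Farnia, F., Das, S., Jadbabaie, A.: On convergence of gradient descent ascent: A tight local analysis. arXiv:2207.00957 (2022)

\bibitem{mp} Mokkadem, A., Pelletier, M.: Convergence rate and averaging of nonlinear two-time-scale stochastic approximation algorithms. Annals of Applied Probability \textbf{16}(3), 1671--1702 (2006)

\bibitem{tsitsiklis} Tsitsiklis, J.N.: Asynchronous stochastic approximation and Q-learning. Machine Learning \textbf{16}, 185--202 (1994)

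\bibitem{vidyasagar} Vidyasagar, M.: Convergence of two time-scale stochastic approximation: A martingale approach. arXiv:2603.14481 (2026)

\bibitem{magics} Wang, J., Hu, H., Nguyen, D.P., Fisac, J.F.: MAGICS: Adversarial RL with minimax actors guided by implicit critic Stackelberg for convergent neural synthesis of robot safety. arXiv:2409.13867 (2024)

\bibitem{williams} Williams, D.: Probability with Martingales. Cambridge University Press (1991)

\bibitem{zheng} Zheng, L., Fiez, T., Alumbaugh, Z., Chasnov, B., Ratliff, L.J.: Stackelberg actor-critic: Game-theoretic reinforcement learning algorithms. In: AAAI (2022). arXiv:2109.12286

\end{thebibliography}

\end{document}
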